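\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{LateRoot: Attack-free Accuracy in Byzantine Federated Learning via a Constant Number of Trusted Labels per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trust bootstrapping defends federated learning with a small \emph{root dataset} that the server labels by hand. Its goal is the accuracy of attack-free training, even when most clients are malicious. We ask how many trusted labels this goal requires, and show that the answer depends on when the examples are chosen. If the root dataset is sampled in advance and is known to an attacker who controls half of the clients, no method beats training on the root dataset alone by more than a factor of two. If it is kept secret, its size must still grow inversely with the attack-free error.

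We propose \emph{LateRoot}, in which the server decides what to label after hearing from the $n$ clients. One batch of $O(n/\varepsilon^2)$ labels, chosen from an unlabeled pool, brings the error within a factor $1+\varepsilon$ of the best candidate model, up to a term that vanishes as the clients' data and the pool grow. The count is independent of the model, the number of candidates, and the error level. The result allows arbitrary heterogeneity, arbitrary label noise, and up to $n-1$ malicious clients. It is optimal when a constant fraction of the clients is malicious. Given held-out data and exponentially many training runs, it applies to any training algorithm as a black box. For noiseless labels we also give an oracle-efficient method that audits client examples. Against $f$ malicious clients it reaches the attack-free rate $\widetilde O(d/N)$ for every class of VC dimension $d$, with $N$ honest examples and an optimal $O(f)$ trusted labels.
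\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server trains a model with the help of clients that hold the data. Some clients may be malicious, and comparing clients with one another gives only limited protection. A malicious majority can outvote the honest clients. When the data are heterogeneous, even a malicious minority can pass for honest clients with unusual data~\cite{karimireddy}.

Cao, Fang, Liu, and Gong~\cite{fltrust} proposed that the server supply its own root of trust. In their method, FLTrust, the server labels about a hundred examples and scores the clients' updates against them. They ask for a model as accurate as one trained with no attack, against an attacker with full knowledge of the system. Their experiments meet this goal for the attacks they tried. Their error bound, however, is of order $\sqrt{d/q}$ for $d$ parameters and $q$ root examples, which the root dataset achieves by itself. Later guarantees remove the dimension when the root dataset is secret, but keep an additive error governed by $q$~\cite{liu,mansour}. This leaves the motivating question open: \emph{can a fixed, small number of trusted labels secure attack-free accuracy, however large and however accurate the model is?}

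\para{Our work} The answer is no for a root dataset sampled in advance, and yes for one chosen afterwards. Our method, LateRoot, first lets the clients make their claims. It then spends the server's labels where they best separate those claims.

\para{LateRoot needs no assumption on the learning task} Suppose the server has candidate models and unlabeled examples from the task. Each client reports only the error of each candidate on its own data. Let $\nu$ be the true error of the best candidate. We show that $O(n/\varepsilon^2)$ labels suffice to select a candidate with error $(1+\varepsilon)\nu+o(1)$ (Theorem~\ref{thm:select}). If the candidates come from running a training algorithm with every subset of the clients, one of them is the attack-free model (Corollary~\ref{cor:blackbox}).

\para{LateRoot can be efficient} When honest labels are noiseless, the server can audit client examples instead. A constant number of audits per malicious client gives the attack-free error rate up to logarithmic factors, using polynomially many calls to a weak learner (Theorem~\ref{thm:audit}). For linear models with a margin, we give a polynomial-time version in which training uses only model updates (Theorem~\ref{thm:linear}).

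\para{Labeling last is necessary} We give attacks that apply to every method (Theorems~\ref{thm:exposed}--\ref{thm:star}). Table~\ref{tab} summarizes the outcome.

\begin{table}[h]
\centering
\caption{Trusted labels needed for error $(1+\varepsilon)\nu+o(1)$ when a constant fraction of the $n$ clients is malicious.}
\label{tab}
\begin{tabular}{|l|l|}\hline
Root dataset & Number of labels\\ \hline
Sampled in advance, exposed & grows with the model size\\
Sampled in advance, secret & $\Omega(n/(\nu\varepsilon^2))$\\
Chosen after the reports & $\Theta(n/\varepsilon^2)$\\ \hline
\end{tabular}
\end{table}

In summary, we make three contributions:
\begin{itemize}
\item We determine, up to a constant factor, the number of trusted labels needed for attack-free accuracy against a constant fraction of malicious clients.
\item We give efficient methods for noiseless labels whose label cost is proportional to the number of attackers.
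\item We prove that no method with a root dataset sampled in advance can achieve these guarantees.
\end{itemize}

\section{Background and Related Work}

\subsection{Root Datasets Sampled in Advance}
Charikar, Steinhardt, and Valiant~\cite{csv} introduced semi-verified learning, which combines much untrusted data with a few trusted examples. Zeno~\cite{zeno}, FLTrust~\cite{fltrust}, and Bant~\cite{bant} use trusted examples to score updates. Liu et al.~\cite{liu} obtain dimension-free parameter error for strongly convex losses, identically distributed clients, and a secret root dataset. Their bound contains a term of order $q^{-1/2}$.

For heterogeneous sources, Konstantinov and Lampert~\cite{kl} learn source weights from a reference sample. The closest result to ours is by Mansour et al.~\cite{mansour}, who train on many mixtures of the sources and select one with $q$ random target labels. They pay an additive $\widetilde O(\sqrt{n/q})$ and prove that this is optimal in their model. We borrow their way of forming candidates. By choosing what to label, we replace the additive penalty with a multiplicative one.

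\subsection{Choosing Trusted Labels}
Choosing labels does not help by itself: for general classes, active learning needs about as many labels as passive learning~\cite{hy}. In crowdsourcing~\cite{abhm,zeng} and refereed learning~\cite{clw}, very few trusted queries suffice, because the honest parties can label inputs chosen by the learner. An FL client cannot do so. It knows only its own examples, and no two clients need share an input. Gouleakis et al.~\cite{gtz} verify a few records to certify a computation on an unreliable dataset. Larsen et al.~\cite{lps} study attackers who insert correctly labeled examples. Our audits cannot expose such attackers, so our analysis has to tolerate them.

We use several known tools. Our selection rule calls the active regression algorithm of Chen and Price~\cite{cp}. Our Lemma~\ref{lem:lift} is related to barycentric spanners~\cite{ak} and to designs for misspecified linear bandits~\cite{lsw}. Those bound the coefficients of a representation, whereas we must also nearly preserve a Euclidean norm. Our audits use the fact that a failed boosting run yields a hard distribution. This is due to Impagliazzo~\cite{imp}, and Filmus et al.~\cite{fmm} applied it to distributed learning with few errors. The halving step of our linear method resembles the sum protocol of~\cite{clw}.

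\section{Problem Setup}
There are $n$ clients. An unknown set $H$ of $h\ge1$ clients is honest, and the other $f=n-h$ are malicious. Inputs lie in a countable set $\mathcal X$ and labels in a finite set $\mathcal Y$. Honest client $i$ independently draws $m$ examples from its own arbitrary distribution $P_i$. We write
\[
N=hm,\quad P=\frac1h\sum_{i\in H}P_i,\quad L(g)=P(g(x)\ne y).
\]
The letter $C$ denotes absolute constants.

\para{Attack model} Malicious clients collude and send arbitrary messages. Unless stated otherwise, the attacker has unlimited computation and full knowledge. It sees the protocol, all honest data, all of the server's data with their true labels, and all past messages. It cannot predict the server's future coin flips.

\para{Defense goals} The output $\hat g$ should be nearly as accurate as a model learned by the honest clients alone. Subject to this, we minimize the number of trusted labels.

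\para{Defender's knowledge and capability} The server does not know $H$. We compare three ways to obtain trusted labels.
\begin{itemize}
\item {\bf In advance.} The server receives $q$ independent labeled examples from $P$, as in FLTrust.
\item {\bf From a pool.} The server holds $N_0\ge N$ independent examples $(x_j,y_j)$ from $P$ with hidden labels, and pays one label to see $y_j$.
\item {\bf By audit.} Labels are a function $t$ of the input, and the server pays one label to learn $t(x)$.
\end{itemize}

\section{Our LateRoot}

\subsection{Overview of LateRoot}
Suppose for a moment that honest clients report exact errors. Then the function $g\mapsto L(g)$ is a linear combination of the $n$ reported functions, whichever clients are honest. The error of $g$ is also a squared distance between its predictions and the true labels. Together, these facts imply that only an $O(n)$-dimensional projection of the label vector matters. Active regression estimates such a projection with error proportional to the residual, and here the residual is at most the error of the best candidate. This is why the label cost does not depend on the error level.

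Sampling noise destroys the exact linear structure, and projecting onto the span of all candidates can amplify the noise enormously. The main step of our method builds a subspace that is stable under this noise.

\subsection{Our New Selection Rule}
Let $G$ be a finite set of classifiers, and let $L_0$ denote error on the pool. Consider arrays $z=(z_j)_{j\le N_0}$ with $z_j\in\R^{\mathcal Y}$ and inner product $\frac1{2N_0}\sum_j z_j\cdot z_j'$. Let $\Phi_g$ and $Y$ be the one-hot encodings of $(g(x_j))_j$ and $(y_j)_j$. Given a current model $u\in G$, put
\[
v_g=\Phi_g-\Phi_u,\qquad \xi=Y-\Phi_u.
\]
The server knows $v_g$, and one label reveals any coordinate of $\xi$. The quantity $\|v_g\|^2$ is the fraction of the pool on which $g$ and $u$ disagree, and
\begin{equation}\label{eq:dist}
\|v_g-\xi\|^2=L_0(g),\qquad \|\xi\|^2=L_0(u).
\end{equation}
Client $i$ reports a number $\ell_i(g)$ for each $g$. Honest clients report their empirical errors. Define
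\begin{gather*}
a=4\ln(4|G|^2N)/N,\qquad \sigma_g=(\|v_g\|^2+a)^{1/2},\\
r_g=\big(\|v_g\|^2,\ (\ell_i(u)-\ell_i(g))_{i\le n}\big)\in\R^{n+1}.
\end{gather*}
If $N$ is unknown, any lower bound on it can be used, both here and in the guarantee.

\para{Lifting the reports} We replace $v_g$ by a surrogate $w_g$ that is a linear function of $r_g$, so that the surrogates span at most $n+1$ dimensions. The next lemma does this with bounded coefficients and almost no increase in length.

\begin{lem}\label{lem:lift}
Let $\lambda\in(0,1]$. For each $g$ in a finite set $G$, let $\bar r_g\in\R^p$, and let $\bar v_g$ be a Euclidean vector of norm at most $1$. There is a linear map $B:\R^p\to\R^G$ such that, for every $g$, the vector $c=B\bar r_g$ satisfies
\begin{gather*}
\sum_{g'}c_{g'}\bar r_{g'}=\bar r_g,\qquad \|c\|_1\le 4p/\sqrt\lambda,\\
\Big\|\sum_{g'}c_{g'}\bar v_{g'}\Big\|^2\le1+\lambda.
\end{gather*}
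\end{lem}
The proof, in Appendix~\ref{app:select}, obtains $B$ from a convex program of polynomial size.

\para{Choosing the root dataset} The examples to label are chosen by the following known procedure.

\begin{lem}[Chen and Price~\cite{cp}]\label{lem:cp}
Let $V\subseteq\R^M$ be a subspace of dimension at most $p$, let $\Pi$ be the orthogonal projection onto it, and let $\mu\in(0,1)$. There is an efficient randomized procedure that chooses $O(p/\mu^2)$ coordinates by looking only at $V$. For every fixed $\xi$, it computes from those coordinates of $\xi$ a vector $\hat\xi\in V$ with
$\E\|\hat\xi-\Pi\xi\|^2\le\mu^2\|\xi-\Pi\xi\|^2$.
\end{lem}

\begin{algorithm}[t]
\caption{LateRoot-Select$(G,\varepsilon,\eta,T)$}\label{alg:select}
\begin{algorithmic}[1]
\State Collect all reports $\ell_i(g)$, setting missing ones to $0$.
\State Set $\lambda=\eta/30$ and $\mu=\varepsilon/30$. Pick any $u\in G$.
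\For{$T$ batches}
\State Compute $v_g,\sigma_g,r_g$ for the current $u$.
\State Get $B$ from Lemma~\ref{lem:lift} for $(r_g/\sigma_g,\,v_g/\sigma_g)_{g\in G}$.
\State $w_g\gets\sum_{g'}(Br_g)_{g'}\,v_{g'}/\sigma_{g'}$ for all $g$.
\State Get $\hat\xi$ from Lemma~\ref{lem:cp} for $V=\mathrm{span}\{w_g\}$.
\State $u\gets\argmin_{g\in G}\ \|v_g\|^2-2\ip{w_g}{\hat\xi}$.
\EndFor
\State \Return $\hat g=u$.
\end{algorithmic}
\end{algorithm}

\subsection{Complete LateRoot Algorithms}\label{sec:algs}
Algorithm~\ref{alg:select} is the full selection method. It uses one round of reports, and no client reveals an example. Its running time depends on $|G|$. The next two methods avoid enumerating candidates and need no pool.

\para{LateRoot-Audit} Each client submits $m$ labeled examples. The server has a base learner and a parameter $\gamma\in(0,1/2)$. It puts uniform weights on the examples of the remaining clients and repeats the following $R=\lceil3\gamma^{-2}\ln(2nm)\rceil$ times.
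\begin{enumerate}
\item Run the base learner on the weighted examples.
\item If its weighted error exceeds $1/2-\gamma$, draw examples according to the weights and audit them until a wrong label is found. Remove the owner and restart.
\item Otherwise keep the classifier, multiply the weights of the examples it misclassifies by $e^\gamma$, and normalize.
\end{enumerate}
The output is the plurality vote of the $R$ classifiers from the first run that is not restarted.

\para{LateRoot-Linear} Here labels are $\pm1$, features satisfy $\|\phi(x)\|\le1$, and $\rho\in(0,1]$ is a margin parameter. Start from $w=0$ and broadcast $w$ in each round. If an honest client has examples with $y\ip{w}{\phi(x)}\le1$, it returns their number $c$ and the mean $z$ of their vectors $y\phi(x)$. This is a rescaled hinge-loss update. The server removes any sender that violates $c\in\{1,\dots,m\}$, $\|z\|\le1$, or $\ip wz\le1$. If no valid update arrives, it outputs $\mathrm{sign}\ip w{\phi(\cdot)}$. Otherwise it adds one valid $z$ to $w$.

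After $K=\lceil12/\rho^2\rceil$ additions, the server runs the following audit until some client fails it. It then removes that client and restarts from $w=0$.
\begin{enumerate}
\item Pick one of the $K$ added updates $(c,z)$ uniformly.
\item While $c>1$, the owner must supply $z',z''$ of norm at most $1$ with $cz=\lceil c/2\rceil z'+\lfloor c/2\rfloor z''$. Move to $(\lceil c/2\rceil,z')$ or $(\lfloor c/2\rfloor,z'')$ with probability proportional to the count.
\item The owner must exhibit $x$ with $z=t(x)\phi(x)$. Check this with one trusted label.
\end{enumerate}

\subsection{Formal Security Analysis}
We state the assumptions first. Each theorem uses only the ones it names.

\begin{assumption}\label{as:ind}
The candidate set $G$ is independent of the pool and of the examples behind the honest reports.
\end{assumption}

\begin{assumption}\label{as:clean}
There is a function $t:\mathcal X\to\mathcal Y$ such that honest examples have $y=t(x)$ and audits return $t(x)$.
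\end{assumption}

\begin{assumption}\label{as:weak}
The base learner outputs members of a class whose error sets $\{x:g(x)\ne t(x)\}$ have VC dimension at most $d$, where $d\ge1$. Whenever examples with $y\ne t(x)$ have total weight at most $\kappa$, its weighted error on the supplied labels is at most $1/2-\gamma$.
\end{assumption}

Assumption~\ref{as:ind} holds for any fixed $G$, such as all finite-precision networks of a given architecture. If $t$ belongs to the class, empirical risk minimization satisfies Assumption~\ref{as:weak} with $\kappa=1/2-\gamma$.

\begin{thm}\label{thm:select}
Suppose Assumption~\ref{as:ind} holds. Let $0<\eta\le\varepsilon\le1$ and $T\ge1$. LateRoot-Select requests $O(Tn/\varepsilon^2)$ labels in $T$ batches. For any $f<n$ and any attacker, conditionally on $G$,
\[
\E L(\hat g)\le(1+\varepsilon)\min_{g\in G}L(g)+\eta^T+\frac{Cn^2\ln(2|G|N)}{\eta^2N}.
\]
\end{thm}
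\begin{proof}See Appendix~\ref{app:select}.\end{proof}

Write $\tau=n^2\ln(2|G|N)/N$. If $\tau\le\varepsilon^3$, a single batch of $O(n/\varepsilon^2)$ labels with $\eta=\tau^{1/3}$ leaves an additive term $O(\tau^{1/3})$. With $\eta=\varepsilon/2$ and $O(\log N)$ batches, the additive term is $O(\tau/\varepsilon^2)$.

\begin{cor}\label{cor:blackbox}
Let $\mathcal A$ be any FL training algorithm. Run it separately with every nonempty subset $S$ of the clients, obtaining models $g_S$. Apply LateRoot-Select to these models, with reports based on $m$ held-out examples per client. Suppose the attacker does not see the held-out examples or the pool until training ends. Then
\[
\E L(\hat g)\le(1+\varepsilon)\E L(g_H)+\eta^T+\frac{Cn^2(n+\ln N)}{\eta^2N}.
\]
\end{cor}
\begin{proof}
The set $G=\{g_S\}$ satisfies Assumption~\ref{as:ind}, has at most $2^n$ members, and contains $g_H$.
\end{proof}
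The model $g_H$ is what $\mathcal A$ produces with no attack. Neither the number of labels nor the additive term depends on $\mathcal A$ or on the model size.

\begin{thm}\label{thm:audit}
Suppose Assumptions~\ref{as:clean} and~\ref{as:weak} hold, and let $\delta\in(0,1)$. For any $f<n$ and any attacker, LateRoot-Audit removes no honest client and calls the base learner at most $(f+1)R$ times. It uses at most $f/\kappa$ labels in expectation, and at most $\lceil(2f+8\ln(1/\delta))/\kappa\rceil$ with probability at least $1-\delta$. With probability at least $1-\delta$,
\[
L(\hat g)\le C\,\frac{d\gamma^{-2}\ln^2(2N)+\ln(1/\delta)}{N}.
\]
\end{thm}

For example, empirical risk minimization with $\gamma=1/6$ uses at most $3f$ labels in expectation, without knowing $f$. For binary labels, the optimal error with no attack is $\Theta(d/N)$~\cite{hanneke}.

\begin{thm}\label{thm:linear}
Suppose Assumption~\ref{as:clean} holds and some unit vector $w^*$ has $t(x)\ip{w^*}{\phi(x)}\ge\rho$ for all $x\in\mathcal X$. For any $f<n$ and any attacker, LateRoot-Linear removes no honest client and uses at most $(f+1)K$ training rounds. It performs at most $4f/\rho$ audits in expectation. With probability at least $1-\delta$,
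\[
L(\hat g)\le C\,\frac{\rho^{-2}\ln(2N)+\ln(1/\delta)}{N}.
\]
\end{thm}
\begin{proof}[Proof of Theorems~\ref{thm:audit} and~\ref{thm:linear}]See Appendix~\ref{app:audit}.\end{proof}

\section{Adaptive Attacks}
The attacks in this section work against every method and for every $m$. They work even if the server knows the input distribution and reads all client data. In each attack, the malicious clients follow the protocol on fabricated data. We assume $f\ge1$ and put $k=\min\{f,h\}$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Attacking an Exposed Root Dataset}
The attacker samples a labeling from the posterior given the root dataset, and impersonates honest clients for that labeling.

\begin{thm}\label{thm:exposed}
Let $D$ be a distribution on finitely many inputs, and let $t$ be drawn from any prior. Let $b_q$ be the least expected error under $D$ of a learner that sees only $q$ independent labeled examples. There are honest client distributions and an attacker such that every method whose trusted labels are an exposed root dataset of size $q$, sampled in advance, has
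\[
\E L(\hat g)\ge\frac{k}{2h}\,b_q.
\]
If $f\ge n/2$, then $k=h$ and every honest client draws its inputs from $D$.
\end{thm}

For a uniformly random binary labeling of $d$ equally likely inputs, $b_q=\frac12(1-1/d)^q$. With $f\ge n/2$, the error is therefore at least $\frac14(1-q/d)$, while the attack-free error tends to $0$ as $m$ grows. So no aggregation rule can meet the goal of~\cite{fltrust} in the worst case against a full-knowledge attacker with a small root dataset sampled in advance.

\subsection{Attacking Any Root Dataset}
The next bound uses Assouad's method, and is close to the lower bounds in~\cite{mansour,kaar}.

\begin{thm}\label{thm:assouad}
Let $0<\varepsilon\le1/8$ and $0<\nu\le k/(4h)$. There is a family of instances on $k+1$ inputs, each with optimal error $\nu$, with the following property. A method has $\E L(\hat g)\ge(1+2\varepsilon)\nu$ on some instance if its trusted labels are either
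\begin{enumerate}
\item[(a)] at most $k/(128\varepsilon^2)$ adaptively chosen pool labels, or
\item[(b)] a secret root dataset, sampled in advance, of size at most $k/(512\nu\varepsilon^2)$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:select} applies to these instances with $G$ the set of all binary labelings. Hence its label count for $T=1$ is optimal when $f/n$ is bounded away from $0$ and $1$. In that regime it improves on every root dataset sampled in advance by a factor $\Omega(1/\nu)$. The count $O(f)$ in Theorem~\ref{thm:audit} is optimal for all $f$:

\begin{thm}\label{thm:star}
For all $1\le f<n$ there is a class of VC dimension $1$, and a distribution over noiseless instances with $t$ in that class, such that a method making at most $q$ audits achieves $L(\hat g)<1/(h(f+1))$ with probability at most $(q+1)/(f+1)$.
\end{thm}

\section{Discussion and Limitations}
\para{Computation and data} Corollary~\ref{cor:blackbox} uses exponentially many training runs, and its additive term is small only when $N$ is large compared with $n^3$. It settles the number of labels needed but is not a practical system. We have not optimized constants or run experiments.

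\para{What the server must hold} LateRoot-Select needs unlabeled data from the target distribution. The other two methods need none, but assume noiseless honest labels. LateRoot-Audit requires access to the submitted examples. LateRoot-Linear reveals one example and $O(\log m)$ partial means per audit. All three methods trust the annotator.

\para{Targeted attacks} Our guarantees concern error under $P$. They do not exclude backdoors triggered by inputs of negligible probability.

\section{Conclusion and Future Work}
A root dataset sampled in advance must grow with the model's accuracy, and also with the model's size if the attacker can see it. A root dataset chosen after the clients have made their claims needs only a constant number of labels per client. Two questions remain. Can $n$ be replaced by $f$ in Theorem~\ref{thm:select}? Can its guarantee be obtained with polynomially many calls to an empirical risk minimizer?

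\appendix

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}
We first prove the lifting lemma and two further lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $U$ be the span of the $\bar r_g$. It suffices to define $B$ on $U$. Call a pair $(B,\pi)$ feasible if $B:U\to\R^G$ is linear, $\sum_{g'}(Br)_{g'}\bar r_{g'}=r$ for all $r\in U$, and $\pi$ is a strictly positive probability vector on $G$. Feasible pairs form a nonempty convex set. Put $M=p(p+1)/2+1\le2p^2$ and
\[
Q_\pi(c)=\Big\|\sum_gc_g\bar v_g\Big\|^2+\frac{\lambda}{4M}\sum_g\frac{c_g^2}{\pi_g}.
\]
Each function $F_g(B,\pi)=Q_\pi(B\bar r_g)$ is jointly convex, because $x^2/y$ is convex for $y>0$.

We claim that for every probability vector $\omega$ on $G$, some feasible pair has $\sum_g\omega_gF_g\le1+\lambda/2$. By Carath\'eodory's theorem for symmetric $p\times p$ matrices, there is a probability vector $\omega'$ with support $J$, $|J|\le M$, such that
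\begin{equation}\label{eq:cara}
\sum_g\omega_g\bar r_g\bar r_g^\top=\sum_g\omega'_g\bar r_g\bar r_g^\top.
\end{equation}
Let $\pi$ be the average of the uniform distributions on $J$ and on $G$. Let $Br$ minimize $Q_\pi(c)$ subject to $\sum_gc_g\bar r_g=r$. Since $Q_\pi$ is a positive definite quadratic form, $B$ is linear and $r\mapsto Q_\pi(Br)$ is a quadratic form. Hence \eqref{eq:cara} gives $\sum_g\omega_gF_g=\sum_g\omega_g'F_g$. For $g\in J$, the $g$th standard basis vector satisfies the constraint for $r=\bar r_g$, and $\pi_g\ge1/(2M)$. So $F_g\le1+\lambda/2$ on $J$, which proves the claim.

Now consider the convex set of $z\in\R^G$ that dominate $(F_g(B,\pi))_g$ coordinatewise for some feasible pair. Suppose it were disjoint from $\{z:z_g<1+\lambda\text{ for all }g\}$. A separating hyperplane would then give a probability vector $\omega$ with $\sum_g\omega_gF_g\ge1+\lambda$ for all feasible pairs, contradicting the claim. So a single feasible pair has $F_g<1+\lambda$ for all $g$. This gives the Euclidean bound. By Cauchy--Schwarz,
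\[
\|c\|_1^2\le\sum_{g'}\frac{c_{g'}^2}{\pi_{g'}}\le\frac{4M(1+\lambda)}\lambda\le\frac{16p^2}\lambda.\qedhere
\]
\end{proof}

Let $\widehat P$ and $P_0$ be the empirical distributions of the honest examples and of the pool. Consider the at most $|G|^2$ sets $\{g(x)\ne y\}$ and $A_{g,g'}=\{g(x)\ne y=g'(x)\}$ with $g\ne g'$. Let $\mathcal E$ be the event that, for each such set $A$, both $\widehat P(A)^{1/2}$ and $P_0(A)^{1/2}$ are within $\sqrt a/2$ of $P(A)^{1/2}$.

\begin{lem}\label{lem:conc}
We have $\Pr(\mathcal E)\ge1-1/N$. Let $\theta=(1,\mathbf 1_H/h)\in\R^{n+1}$. On $\mathcal E$, for all $u,g\in G$ and all malicious reports,
\[
|\theta\cdot r_g-2\ip{v_g}\xi|\le4\sqrt a\,\sigma_g.
\]
\end{lem}
\begin{proof}
The relative-entropy form of Hoeffding's bound holds for independent Bernoulli variables with different means, and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. So each one-sided deviation has probability at most $e^{-Na/4}$. There are at most $4|G|^2$ of them, which gives the first claim.

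Only honest reports enter $\theta\cdot r_g$. By \eqref{eq:dist},
\[
\theta\cdot r_g-2\ip{v_g}\xi=(\widehat P-P_0)(A_{u,g})-(\widehat P-P_0)(A_{g,u}).
\]
On $\mathcal E$, both sets satisfy $|\widehat P(A)-P_0(A)|\le2\sqrt{aP_0(A)}+a$. They are disjoint and lie in $\{g(x)\ne u(x)\}$, which has $P_0$-measure $\|v_g\|^2$. So the difference is at most $2\sqrt{2a}\,\|v_g\|+2a\le4\sqrt a\,\sigma_g$ in absolute value.
\end{proof}

Put $p=n+1$, $b=100p^2a/\lambda^2$, and $s_g=\lambda\sigma_g^2+b$.

\begin{lem}\label{lem:sur}
In every batch, $\dim V\le p$. On $\mathcal E$, for all $g$,
\[
2|\ip{w_g-v_g}\xi|\le s_g,\qquad\|w_g-\xi\|^2\le L_0(g)+2s_g.
\]
\end{lem}
\begin{proof}
The vector $w_g$ is a fixed linear function of $r_g\in\R^p$, so $\dim V\le p$. Let $c=Br_g/\sigma_g$, and let $e_{g'}=(2\ip{v_{g'}}\xi-\theta\cdot r_{g'})/\sigma_{g'}$. Since $\sum_{g'}c_{g'}r_{g'}/\sigma_{g'}=r_g/\sigma_g$, the terms containing $\theta$ cancel in the identity
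\[
2\ip{w_g-v_g}\xi=\sigma_g\Big(\sum_{g'}c_{g'}e_{g'}-e_g\Big).
\]
By Lemmas~\ref{lem:lift} and~\ref{lem:conc}, its absolute value is at most
\[
4\sqrt a\,(1+4p/\sqrt\lambda)\,\sigma_g\le20p\sqrt{a/\lambda}\,\sigma_g\le\lambda\sigma_g^2+b.
\]
Lemma~\ref{lem:lift} also gives $\|w_g\|^2\le(1+\lambda)\sigma_g^2\le\|v_g\|^2+s_g$, because $a\le b$. Expanding $\|w_g-\xi\|^2$ and using \eqref{eq:dist} finishes the proof.
\end{proof}

\para{Proof of Theorem~\ref{thm:select}}
The label count follows from Lemma~\ref{lem:cp} and $\dim V\le n+1$. Condition on all data and reports, and assume $\mathcal E$. Only the server's coins remain random. Let $g^*$ minimize $L_0$ over $G$, and put $\nu_0=L_0(g^*)$.

Consider one batch that starts at a given $u$ and ends at $u'$. Let $\Gamma=\|\hat\xi-\Pi\xi\|$. Since $w_{g^*}\in V$, Lemmas~\ref{lem:cp} and~\ref{lem:sur} give
\begin{equation}\label{eq:reg}
\E\Gamma^2\le\mu^2\|w_{g^*}-\xi\|^2\le\mu^2(\nu_0+2s_{g^*}).
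\end{equation}
For every $g$, \eqref{eq:dist} and $w_g\in V$ imply
\begin{align*}
L_0(g)-L_0(u)={}&\|v_g\|^2-2\ip{w_g}{\hat\xi}\\
&+2\ip{w_g}{\hat\xi-\Pi\xi}+2\ip{w_g-v_g}\xi.
\end{align*}
The model $u'$ minimizes the first line of the right side. Comparing it with $g^*$, we get
\begin{align}
L_0(u')-\nu_0&\le s_{u'}+s_{g^*}+2\Gamma\|w_{u'}-w_{g^*}\|\nonumber\\
&\le s_{u'}+s_{g^*}+2\Gamma^2/\mu\nonumber\\
&\quad+\mu\big(\|w_{u'}-\xi\|^2+\|w_{g^*}-\xi\|^2\big).\label{eq:step}
\end{align}
Let $\Lambda=\E L_0(u')\ge\nu_0$ and $s=\lambda(\Lambda+L_0(u))+2b$. Wherever two classifiers disagree, one of them errs, so $\sigma_g^2\le L_0(g)+L_0(u)+a$. Hence $\E s_{u'}\le s$ and $s_{g^*}\le s$. Take expectations in \eqref{eq:step} and apply \eqref{eq:reg} and Lemma~\ref{lem:sur}:
\[
\Lambda-\nu_0\le2s+4\mu(\Lambda+2s)\le4\mu\Lambda+3s.
\]
Rearranging,
\[
(1-4\mu-3\lambda)\,\E L_0(u')\le\nu_0+3\lambda L_0(u)+6b.
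\]
Since $\lambda=\eta/30\le\mu\le1/30$, this recursion has contraction factor at most $\eta/2$ and fixed point at most $(\nu_0+6b)/(1-10\mu)$. After $T$ batches,
\[
\E L_0(\hat g)\le\frac{\nu_0+6b}{1-10\mu}+(\eta/2)^T.
\]
On $\mathcal E$, every $g$ satisfies $L(g)\le(1+\mu)L_0(g)+a/\mu$, and the same holds with $L$ and $L_0$ exchanged. Also $a/\mu\le b$. Therefore
\[
\E L(\hat g)\le\frac{(1+\mu)^2}{1-10\mu}\min_{g\in G}L(g)+\eta^T+Cb.
\]
The leading factor is at most $1+20\mu\le1+\varepsilon$. The complement of $\mathcal E$ adds at most $1/N\le b$. Substituting the value of $b$ proves the theorem.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:audit} and~\ref{thm:linear}}\label{app:audit}
The attacker sees the honest inputs $x_1,\dots,x_N$, so we need a bound that is uniform over all possible outputs. We use the classical double-sampling argument in the following form.

\begin{lem}\label{lem:ghost}
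Suppose Assumption~\ref{as:clean} holds. Let each sequence $(x_j)_{j\le N}$ determine a set of \emph{admissible} classifiers, and let each multiset $Z$ of $2N$ inputs determine a family $\mathcal S(Z)$ of at most $M$ sets. Suppose that for all $(x_j)$, all $(x_j')$, and every $g$ admissible for $(x_j)$, some member of $\mathcal S(\{x_j\}\cup\{x'_j\})$ contains no $x_j$ and contains every $x_j'$ that $g$ misclassifies. Then, with probability at least $1-\delta$, every admissible $g$ has
\[
L(g)\le\epsilon_0:=(8+2\log_2(2M/\delta))/N.
\]
\end{lem}
\begin{proof}
Let $x'_j$ be an independent copy of $x_j$ for each $j$. Suppose an admissible $g$ has $L(g)>\epsilon_0$. By the Chernoff bound, it misclassifies at least $N\epsilon_0/2$ of the $x_j'$ with probability at least $1-e^{-N\epsilon_0/8}\ge1/2$. In that case some member of $\mathcal S$ contains no $x_j$ and at least $N\epsilon_0/2$ of the $x_j'$. Swapping each pair $(x_j,x_j')$ independently with probability $1/2$ preserves the joint distribution and the family $\mathcal S$. A fixed set has the stated property with probability at most $2^{-N\epsilon_0/2}$ over the swaps. So the failure probability is at most $2M2^{-N\epsilon_0/2}\le\delta$.
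\end{proof}

\para{Proof of Theorem~\ref{thm:audit}}
Honest clients have no wrong labels, so there are at most $f$ restarts. When the base learner's error exceeds $1/2-\gamma$, Assumption~\ref{as:weak} implies that wrong labels have weight greater than $\kappa$. Each audit therefore removes a malicious client with conditional probability at least $\kappa$. The number of audits is stochastically dominated by the time of the $f$th success in independent trials with success probability $\kappa$. Its mean is $f/\kappa$. If $\kappa q\ge2f+8\ln(1/\delta)$, the Chernoff bound shows that $q$ trials give fewer than $f$ successes with probability at most $e^{-\kappa q/8}\le\delta$.

Consider the final run, with unnormalized weights starting at $1$. By Hoeffding's lemma, each step multiplies the total weight by at most $\exp(\gamma(1/2-\gamma)+\gamma^2/8)$. An example misclassified $c$ times has weight $e^{\gamma c}$, so
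\[
\frac cR\le\frac12-\gamma+\frac\gamma8+\frac{\ln(nm)}{\gamma R}\le\frac12-\frac\gamma2.
\]
Call a plurality vote admissible if at most a $1/2-\gamma/2$ fraction of its voters errs at each honest input. The output is admissible. Wherever a plurality vote errs, at least half of its voters err.

Following~\cite{sfbl}, sample $s=\lfloor8\gamma^{-2}\ln(2N)\rfloor+1$ voters with replacement. Let $A$ be the set where at least a $1/2-\gamma/4$ fraction of them errs. By Hoeffding's inequality, each $x_j$ falls inside $A$, and each misclassified $x_j'$ falls outside $A$, with probability at most $e^{-s\gamma^2/8}<1/(2N)$. So some choice of voters gives the separation required by Lemma~\ref{lem:ghost}. By Sauer's lemma, sets of this form have at most $(2N+1)^{ds}$ traces on $2N$ points. Apply Lemma~\ref{lem:ghost} with these traces.\hfill$\square$

\para{Proof of Theorem~\ref{thm:linear}}
Honest updates are valid, and an honest client passes an audit by splitting its actual examples. So there are at most $f$ restarts. Each addition increases $\|w\|^2$ by at most $3$. Thus $\|w\|^2\le3K$ always, and $\|w/K\|\le\rho/2$ when an audit starts.

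Let $Z$ be the current vector when an audit ends, whether the owner passes or fails. The starting vector has mean $w/K$, and every accepted split preserves the conditional mean. So $\E Z=w/K$ for every strategy of the attacker. We always have $\ip{w^*}Z\ge-1$, and passing implies $\ip{w^*}Z\ge\rho$. The failure probability $\alpha$ therefore satisfies $(1-\alpha)\rho-\alpha\le\rho/2$, so $\alpha\ge\rho/4$. The expected number of audits is at most $4f/\rho$.

Put $\psi(x)=t(x)\phi(x)$. Call $w$ admissible if $\|w\|^2\le3K$ and $\ip w{\psi(x_j)}>1$ for all $j$. The output is admissible, because no honest client sent an update in the last round. A misclassified input has $\ip w{\psi(x)}\le0$. So the vector $(w,-1/2)$ has inner product at least $1/2$ with each $(\psi(x_j),1)$, and at most $-1/2$ with $(\psi(x'_j),1)$ for each misclassified $x_j'$. These points have squared norm at most $2$. By the perceptron convergence theorem, the two groups are strictly separated by a signed sum of at most $24K+2$ of the points. There are at most $(4N+1)^{24K+2}$ such sums on $2N$ points. Apply Lemma~\ref{lem:ghost} with the halfspaces they define.\hfill$\square$

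\subsection{Proofs of Theorems~\ref{thm:exposed}--\ref{thm:star}}\label{app:lower}
Let $x_0$ be an extra input with a fixed, known label. An \emph{idle} client follows the protocol with all its examples equal to $x_0$. In the first two proofs, $k$ honest and $k$ malicious clients are active. The other $n-2k$ clients are idle. They are honest if $f\le h$ and malicious otherwise.

\para{Proof of Theorem~\ref{thm:exposed}}
Split the active clients into two groups of size $k$, and let a fair coin decide which is honest. The honest group has inputs from $D$ labeled by $t$. The attacker draws $t'$ from the conditional distribution of $t$ given the root dataset. The malicious group follows the protocol on fresh inputs from $D$ labeled by $t'$.

Given the root dataset, $t$ and $t'$ are independent and identically distributed. Condition also on the labelings $t_1,t_2$ used by the first and second group. Each group is still honest with probability $1/2$, independently of everything the server sees. Hence
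\begin{align*}
\E L(\hat g)&\ge\frac k{2h}\,\E\big[D(\hat g\ne t_1)+D(\hat g\ne t_2)\big]\\
&\ge\frac k{2h}\,\E D(t\ne t').
\end{align*}
The labeling $t'$ is the output of a randomized learner that uses at most $q$ examples from $D$. So $\E D(t\ne t')\ge b_q$.\hfill$\square$

\para{Proof of Theorem~\ref{thm:assouad}}
Let $\beta=2\varepsilon\le1/4$ and $\alpha=\nu/(1/2-\beta)\in[2\nu,4\nu]$. Split the active clients into $k$ pairs. Both clients of pair $j$ draw the input $x_j$ with probability $\alpha h/k\le1$, and $x_0$ otherwise. At $x_j$, one of them sees label $1$ with probability $1/2+\beta$ and the other with probability $1/2-\beta$. A uniform vector $s\in\{\pm1\}^k$ decides which member of each pair is honest. Under $P$, each $x_j$ with $j\ge1$ has mass $\alpha/k$, and the optimal error is $\nu$.

The clients' data and the pool inputs are independent of $s$. Let $q_j$ count the trusted labels obtained at $x_j$. In case (a), $\sum_jq_j$ is at most the budget. In case (b), its mean is $\alpha$ times the size of the root dataset. In both cases $\sum_j\E q_j\le k/(32\beta^2)$.

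We have $\mathrm{kl}(\frac12+\beta,\frac12-\beta)\le16\beta^2$. By the chain rule, the relative entropy between the server's views under $s$ and under $s$ with coordinate $j$ flipped is at most $16\beta^2\E_sq_j$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $s$ and $j$, is at most
\[
\Big(\frac{8\beta^2}k\sum_j\E q_j\Big)^{1/2}\le\frac12.
\]
So $\hat g$ predicts the less likely label on at least $k/4$ of the $x_j$ in expectation. Each such input adds $2\beta\alpha/k$ to the error. The expected excess error is at least $\beta\alpha/2\ge2\varepsilon\nu$.\hfill$\square$

\para{Proof of Theorem~\ref{thm:star}}
Take inputs $x_0,x_1,\dots,x_{f+1}$, with $x_0$ labeled $0$. Let the class consist of the indicators $t_j$ of $x_j$ for $1\le j\le f+1$. Client $j\le f+1$ draws inputs uniformly from $x_1,\dots,x_{f+1}$ and labels them by $t_j$. The other $h-1$ clients are honest and idle. Choose $J$ uniformly from $\{1,\dots,f+1\}$, let $t=t_J$, and let client $J$ be the only honest client among the first $f+1$.

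The clients' data are independent of $J$, and an audit at $x_j$ reveals only whether $J=j$. So the server outputs $t_J$ exactly with probability at most $(q+1)/(f+1)$. Any classifier that differs from $t_J$ on $x_1,\dots,x_{f+1}$ has error at least $1/(h(f+1))$.\hfill$\square$

\end{document}
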